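# Support vector proliferation has an exact threshold when the labels depend on the features

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector proliferation (SVP) is the event that every training example lies on the margin of the support vector machine (SVM). Ardeshir, Sanford and Hsu located its threshold at $d=2n\log n$ for isotropic Gaussian features and fixed labels. We determine the probability of SVP for arbitrary label rules, general covariance, and features whose coordinates may be dependent. Up to polynomially small errors, the number of examples off the margin behaves like an explicit sum of independent indicators. This gives exact thresholds for Gaussian mixtures and for halfspace labels. It also shows that informative labels can raise the threshold by any factor and can destroy its universality.

## 1 Introduction

Given examples $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\{\pm1\}$, the hard-margin SVM and minimum-norm least squares (OLS) return
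$$w_{\rm SVM}=\arg\min\{\|w\|: y_iw^\top x_i\ge1\ \forall i\},\qquad w_{\rm OLS}=\arg\min\{\|w\|: y_iw^\top x_i=1\ \forall i\}.$$
Let $N$ be the number of *non-support vectors*, that is, of indices with $y_iw_{\rm SVM}^\top x_i>1$. (Put $N=n$ if the SVM is infeasible.) The two solutions agree exactly when $N=0$, and this event is SVP.

Ardeshir, Sanford and Hsu [1] proved a sharp transition at $d=2n\log n$ when the features are isotropic Gaussian and the labels are fixed. Fixed labels contain nothing to learn, whereas SVP is mainly used to analyze problems whose labels carry signal. This leads to three questions.

1. *What is the probability of SVP when the labels depend on the features?*

   We give a formula that covers every label rule. Each example contributes its residual under a population ridge predictor, plus independent Gaussian noise. SVP has essentially the probability that all $n$ of these sums are positive.

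2. *Is the threshold still $2n\log n$, and is it universal?*

   For isotropic features it is, whatever the labels. In general it is not. With one strong Rademacher feature whose sign gives the label up to noise rate $\nu$, the threshold is $\frac{1-\nu}{\nu}\cdot2n\log n$. With Gaussian features, the same covariance and the same label rule, SVP fails however large $d$ is.

3. *How many examples leave the margin when SVP fails?*

   We obtain the distribution of $N$ inside the transition and a law of large numbers below it.

### 1.1 Outline of the results

Section 2 gives the data model and recalls earlier theorems. Section 3 states the general result, Theorem 3. Section 4 derives exact thresholds from it. The proofs are in the appendices.

### 1.2 Related work

**Conditions for SVP.** Muthukumar et al. [12] and Hsu et al. [9] gave sufficient conditions for independent features, and [9] characterized SVP through leave-one-out margins. Sufficient conditions for mixtures appear in [4, 11, 15]. Kaushik et al. [10] gave sufficient conditions that use the label model, and their "survival operator" is the analogue of the matrix $S$ below. Besides its fixed-label theorems, [1] outlines a lower bound of order $n\log n$ for isotropic Gaussian features with halfspace labels. We know of no earlier exact threshold for informative labels. Buhot and Gordon [3] computed the fraction of support vectors for $d\asymp n$ by methods of statistical physics.

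**Overparameterized regression.** The effective ridge $\kappa$ and the variance factor $\gamma/(1-\gamma)$ used below are known from the theory of ridgeless regression [5, 7, 8]. Yaakoubi et al. [16] describe a test score as a possibly non-Gaussian mean part plus an independent Gaussian. They treat regularized estimators with $d=O(n)$, assuming that the estimator is asymptotically Gaussian. Our approximation has the same form. For SVP it must be proved with small *relative* error at probabilities of order $1/n$, and jointly over all examples.

**Techniques.** We use the spectral splitting of [2], standard leave-one-out identities, Lindeberg replacement, and Slepian–Stein interpolation as in [6].

## 2 Preliminaries

### 2.1 Notation

The Euclidean and operator norms are written $\|\cdot\|$, and $\|X\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$. The standard normal distribution function is $\Phi$, and $\mathbf 1$ is the all-ones vector. The dimension proxies of [1, 9] are $d_2=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$ and $d_\infty=\operatorname{tr}\Sigma/\|\Sigma\|$.

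### 2.2 Data model

**Definition 1.** Let $d>n$, $\Sigma\succ0$ and $L\ge1$. A sample is *$L$-regular* if $x_i=\Sigma^{1/2}z_i$, the pairs $(z_i,y_i)$ are independent, $\mathbb Ez_iz_i^\top=I$, the vector $b=\mathbb Ey_iz_i$ does not depend on $i$, and
$$\mathbb E\exp\left(\frac{|z_i^\top Bz_i-\operatorname{tr}B|}{L\|B\|_F}\right)\le2\quad\text{for every symmetric }B\ne0.\tag{1}$$

By the Hanson–Wright inequality [13], condition (1) holds if $z_i$ has independent, centered, subgaussian coordinates of variance one. It is preserved by maps $z\mapsto Oz$ with $OO^\top=I$. The definition therefore covers:

- the fixed-label model of [1], where $b=0$;
- i.i.d. examples with such features and *any* conditional law of $y$ given $x$;
- the mixture $x=y\mu+\Gamma^{1/2}\xi$, where $\Gamma\succ0$, $y$ is a uniform sign and $\xi$ is an independent standard Gaussian vector. Here $\Sigma=\Gamma+\mu\mu^\top$, and $L$ is an absolute constant.

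### 2.3 Effective dimension and population residuals

Let $\kappa>0$ solve $\operatorname{tr}\Sigma(\Sigma+\kappa I)^{-1}=n$, and put
$$S=\Sigma(\Sigma+\kappa I)^{-1},\qquad\gamma=\frac{\operatorname{tr}S^2}{n},\qquad d_*=\frac n\gamma.$$
For isotropic features $d_*=d$. Appendix B shows that in general
$$d_\infty\le d_2\le d_*\le d_2(1+n/d_\infty)^2.\tag{2}$$

Let $w_\kappa$ minimize $\mathbb E(y_i-w^\top x_i)^2+\kappa\|w\|^2$. Its signed residuals are
$$\rho_i=1-y_iw_\kappa^\top x_i=1-y_i\langle Sb,z_i\rangle.$$
Define
$$r^2=\mathbb E\rho_i^2=1-\|b\|^2+\|(I-S)b\|^2,\qquad\sigma^2=\frac{r^2\gamma}{1-\gamma},\qquad R=\max_i\|\rho_i\|_{\psi_2}.$$
Taking $B=vv^\top$ in (1) gives $\|\langle v,z_i\rangle\|_{\psi_2}\le\sqrt{3L}\,\|v\|$. Since $\|b\|\le1$, we have $0<r\le R\le C(L)$.

### 2.4 Previous results

**Theorem 1** ([9, Theorem 1]). *For independent subgaussian features, with each $y_i$ depending only on $x_i$, SVP has probability tending to one if $d_\infty\ge Cn\log n$.*

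**Theorem 2** ([1, Theorems 3 and 4]). *Let the labels be fixed.*

1. *For independent subgaussian features and $\delta<1/2$, SVP has probability at most $\delta$ if $n\ge C\log^2(1/\delta)$, $d_2\le cn\log n$, $d_\infty\ge Cn\log(1/\delta)$ and $d_\infty^2\ge Cd_2n$.*
2. *For isotropic Gaussian features, the probability of SVP passes from $0$ to $1$ within the range $d=2n\log n\pm O(n\sqrt{\log n})$.*

## 3 The law of the number of non-support vectors

Let $g_1,\dots,g_n$ be independent standard Gaussians, independent of the sample. Define
$$\tilde N(t)=\#\{i:\rho_i+\sigma g_i\le t\},\qquad\Lambda(t)=\mathbb E\tilde N(t).$$
Thus $\tilde N(t)$ is a sum of independent indicators.

**Theorem 3** (Non-support vectors under arbitrary labels). *For each $L$ there is a constant $C_0$ with the following property. Consider an $L$-regular sample with $d_*\ge C_0n$. Fix $a\in(0,1/11]$ and put $\Delta=Rn^{-a}$. Then, for some $C=C(L,a)$:*

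1. *For every integer $k\ge0$,*
$$\mathbb P(\tilde N(\Delta)\le k)-\frac{C(k+1)}{n^{1/11}}\le\mathbb P(N\le k)\le\mathbb P(\tilde N(-\Delta)\le k)+\frac{C(k+1)}{n^{1/11}}.$$
2. *If $\Lambda(\Delta)\le n^{1-3a}$, then for every $\theta\in(0,1)$,*
$$\mathbb P\big((1-\theta)\Lambda(-\Delta)\le N\le(1+\theta)\Lambda(\Delta)\big)\ge1-\frac{C}{\theta^2}\left(n^{-1/11}+\frac1{\Lambda(-\Delta)}\right).$$

For $k=0$, the probability of SVP lies between the two products $\prod_i\mathbb P(\rho_i+\sigma g_i>\pm\Delta)$, up to an error $O(n^{-1/11})$. In particular,
$$\Lambda(\Delta)\to0\ \Longrightarrow\ \mathbb P(\mathrm{SVP})\to1,\qquad\Lambda(-\Delta)\to\infty\ \Longrightarrow\ \mathbb P(\mathrm{SVP})\to0.\tag{3}$$

**Remark 1.** The only spectral hypothesis is $d_*\ge C_0n$. By (2), it is weaker than the hypothesis $d_\infty\ge Cn\log(1/\delta)$ of Theorem 2. It permits a small constant times $n$ eigenvalues of unlimited size. We do not treat $d_*<C_0n$, and the exponent $1/11$ is not optimized.

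The proof is in Appendix A. We write the fluctuation of the OLS solution around $w_\kappa$ as an approximate sum of conditionally centered terms, one per example. The Gaussian in the theorem comes from averaging over *examples*, so neither independent coordinates nor a special label rule is needed. We then show that the small leave-one-out residuals occur almost independently, and that they identify the non-support vectors.

## 4 Exact asymptotic thresholds

Throughout this section $L$ is fixed, $d_*\ge C_0n$, and $\epsilon>0$ is fixed as $n\to\infty$.

**Corollary 1** (Gaussian mixtures). *For the mixture $x=y\mu+\Gamma^{1/2}\xi$, put*
$$\chi=\mu^\top\Gamma(\Gamma+\kappa I)^{-2}\mu,\qquad T=\sqrt{\frac{1-\gamma}{\gamma+\chi}}.$$

1. *We have $\mathbb P(\mathrm{SVP})=\Phi(T)^n+O(n^{-1/12})$, uniformly in $\mu$ and $\Gamma$.*
2. *If $T^2-2\log n+\log\log n+\log4\pi\to2t$, then $N$ converges in law to $\mathrm{Poisson}(e^{-t})$.*
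3. *If $T^2\ge\epsilon\log n$ and $n\Phi(-T)\to\infty$, then $N/(n\Phi(-T))\to1$ in probability.*

*All three statements also hold, with $\chi=0$, for every $L$-regular sample with $b=0$.*

For $\Gamma=I$, the sharp threshold is therefore
$$d\sim n\Big(\log n+\sqrt{\log^2n+2\|\mu\|^2\log n}\Big).\tag{4}$$

**Remark 2.** The case $b=0$ sharpens both parts of Theorem 2. By (2), SVP fails once $d_2(1+n/d_\infty)^2\le(2-\epsilon)n\log n$, with no condition on $d_\infty^2/d_2$. The transition has width $\Theta(n)$ in $d_*$. At $d_*=2n\log n$ and $40\le n\le100$, the value $\Phi(T)^n$ is about $0.8$, which is the frequency reported in the simulations of [1].

**Corollary 2** (Halfspace labels). *Let $z_i\sim\mathcal N(0,I)$ and $y_i=\operatorname{sign}\langle v,z_i\rangle$, where $\|v\|=1$. Put $\zeta^2=n/d_*+\frac2\pi\|Sv\|^2$. Then*
$$\mathbb P(\mathrm{SVP})\to\begin{cases}1&\text{if }2\zeta^2\log n\le1-\epsilon,\\0&\text{if }2\zeta^2\log n\ge1+\epsilon.\end{cases}$$

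**Corollary 3** (General label rules). *Consider any $L$-regular sample.*

1. *If $d_*\le(2-\epsilon)n\log n$ and $R\le n^{1/12}r$, then $\mathbb P(\mathrm{SVP})\to0$.*
2. *If $d_*\ge(2+\epsilon)n\log n$ and $\|Sb\|\sqrt{\log n}\to0$, then $\mathbb P(\mathrm{SVP})\to1$.*

*In particular, for $\Sigma=I$ the threshold is $d\sim2n\log n$ under every label rule.*

**Corollary 4** (Failure of universality). *Let $\Sigma=\operatorname{diag}(\lambda,1,\dots,1)$ with $\lambda n/d\to\infty$. Let $y_i$ be $\operatorname{sign}(z_{i1})$, flipped independently with a fixed probability $\nu\in(0,1/2)$.*

1. *For independent Rademacher features, the sharp threshold is $d\sim\frac{1-\nu}{\nu}\cdot2n\log n$.*
2. *For Gaussian features, $\mathbb P(\mathrm{SVP})\to0$ however fast $d$ grows.*

## A Proofs for Section 3

Rescaling the features does not change $N$, so assume $\kappa=1$. By enlarging $C$, we may assume that $n$ is large. Put $u_i=y_iz_i$ and $\bar b=(I-S)b$. Then $u_i$ satisfies (1), $\mathbb Eu_iu_i^\top=I$, and
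$$\mathbb E\rho_iu_i=\bar b,\qquad\|\bar b\|\le R,\qquad \Sigma\bar b=Sb,\qquad1=\rho_i+\langle u_i,\Sigma\bar b\rangle.\tag{5}$$

**Subsamples.** For $J\subseteq[n]$ with $|J|\ge n-2$, let $U$ have rows $u_j^\top$, $j\in J$, and let $\rho=(\rho_j)_{j\in J}$. Define
$$G=U\Sigma U^\top,\qquad H=\Sigma U^\top G^{-1},\qquad M=\Sigma-HU\Sigma,\qquad\delta=H\rho-M\bar b.$$
Lemma 1 below defines a good event $\Omega_J$ that depends only on this subsample. Outside $\Omega_J$ we set $H$, $M$ and $\delta$ to zero. On $\Omega_J$, (5) gives
$$\Sigma^{1/2}w_{\rm OLS}=H\mathbf 1=Sb+\delta.$$

For $|J|\ge n-1$ and $j\in J$, a subscript $j$ on $G,H,M,\delta$ refers to the subsample $J\setminus\{j\}$. Let $h_j$ be column $j$ of $H$, and put
$$q_j=u_j^\top M_ju_j,\qquad e_j=e_j^J=\rho_j-\langle\delta_j,u_j\rangle.$$
On the good events, $e_j$ is one minus the leave-one-out OLS margin. Unless stated otherwise, $J=[n]$.

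**Probability estimates.** An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for each $\varepsilon>0$ we have $\|X\|\le n^\varepsilon Y$ w.o.p. Constants may depend on $L,a,\varepsilon,D$ and on moment orders, and on nothing else. We use two rules.

- **(R1)** If $v$ and $B$ are independent of $u_i$, then $\langle v,u_i\rangle\prec\|v\|$ and $u_i^\top Bu_i-\operatorname{tr}B\prec\|B\|_F$. This follows from (1).
- **(R2)** If $X\prec Y$ and $\|X\|_{L^{2p}}\le n^{O(1)}$, then $\|X\|_{L^p}\le n^\varepsilon\|Y\|_{L^p}+O(n^{-D})$. This follows from Cauchy–Schwarz.

We apply (R2) after dividing by the appropriate power of $R$. Its moment hypothesis then follows from (1) and the bounds $\|H\|\le Cn^{-1/2}$, $\|M\|\le C$ and $\|M\|_F\le C\sqrt n$, which hold everywhere by our convention.

**Leave-one-out identities.** Pad $G_j^{-1}$ and $H_j$ with zeros, and let $\iota_j$ be the $j$th coordinate vector. On the good events, block inversion gives
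$$G^{-1}=G_j^{-1}+t_jt_j^\top/q_j,\qquad t_j=\iota_j-H_j^\top u_j.\tag{6}$$
Since $t_j^\top\mathbf 1=e_j$ and $\Sigma U^\top t_j=M_ju_j$, it follows that
$$(G^{-1})_{jj}=\frac1{q_j},\quad(G^{-1}\mathbf 1)_j=\frac{e_j}{q_j},\quad h_j=\frac{M_ju_j}{q_j},\quad M=M_j-q_jh_jh_j^\top,\quad\delta=\delta_j+e_jh_j.\tag{7}$$
Lemma 1 and (R1) now give $q_j\ge n/2$ w.o.p., $\delta\prec R$ and $e_j\prec R$. For $l\ne j$ they also give
$$\delta-\delta_j\prec Rn^{-1/2},\qquad e_l^{[n]}-e_l^{[n]\setminus\{j\}}\prec Rn^{-1/2},\qquad q_j(G^{-1})_{jl}\prec n^{-1/2}.\tag{8}$$
The middle bound follows from the first, applied to $J=[n]\setminus\{l\}$, and from (R1).

**Test functions.** Put $\eta=Rn^{-1/10}$. A *test function* has the form
$$\varphi(x)=\frac{\beta}{1+e^{(x-t)/\eta}},\qquad t\in\mathbb R,\quad0<\beta\le1.$$
Differentiation shows that $|\varphi^{(l)}|\le\eta^{-l}\varphi$ for $l\le3$.

**Proof of Theorem 3.** We use Lemmas 4 and 5, which are proved below. Let $\ell_1,\dots,\ell_n$ be standard logistic variables, independent of each other and of everything else. Put
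$$B_\pm=\#\{i:e_i+\eta\ell_i\le\pm2\Delta/3\},$$
and define $\tilde B_\pm$ in the same way with $\rho_i+\sigma g_i$ in place of $e_i$. Since $a<1/10$, we have $\eta\max_i|\ell_i|\le\Delta/3$ w.o.p. On that event,
$$B_-\le\#\{i:e_i\le-\Delta/3\},\qquad\#\{i:e_i\le\Delta/3\}\le B_+,\qquad\tilde N(-\Delta)\le\tilde B_\pm\le\tilde N(\Delta).\tag{9}$$

*Part 1.* The claim is trivial for $k>n^{1/11}$. For smaller $k$, Lemma 5 and (9) show that, w.o.p.,
$$B_+\le k\ \Longrightarrow\ N\le k\ \Longrightarrow\ B_-\le k.$$
Lemma 4, with $\beta=1$ and $t=\pm2\Delta/3$, gives
$$|\mathbb P(B_\pm\le k)-\mathbb P(\tilde B_\pm\le k)|\le C(k+1)n^{-1/11}.$$
The last inequalities in (9) complete this part.

*Part 2.* We may assume that $\theta^2\Lambda(-\Delta)$ exceeds a large constant. By (9), $m_\pm=\mathbb E\tilde B_\pm$ lies in $[\Lambda(-\Delta)-1,\Lambda(\Delta)+1]$. For $j=1,2$, apply Lemma 4 with $k=0$ and $\beta=1-e^{-j/m_\pm}$. This gives
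$$\mathbb Ee^{-jB_\pm/m_\pm}=\mathbb Ee^{-j\tilde B_\pm/m_\pm}+O(n^{-1/11})=e^{-j}+O(m_\pm^{-1}+n^{-1/11}).$$
Hence $\mathbb E(e^{-B_\pm/m_\pm}-e^{-1})^2=O(m_\pm^{-1}+n^{-1/11})$. By Markov's inequality, $|B_\pm/m_\pm-1|\le\theta/2$ with the probability claimed.

On that event $B_-\ge(1-\theta)\Lambda(-\Delta)$ and $B_+\le(1+\theta)\Lambda(\Delta)\le2n^{1-3a}$. Part 2 of Lemma 5 and (9) then give $B_-\le N\le B_+$. ∎

### A.1 Matrix bounds

**Lemma 1.** *There are $C_1,c_1>0$, depending only on $L$, such that the following event $\Omega_J$ holds w.o.p. whenever $\gamma$ is small enough in terms of $L$:*
$$G\succeq\tfrac n2I,\qquad\|H\|\le C_1n^{-1/2},\qquad0\preceq M\preceq C_1I,\qquad\operatorname{tr}M\le C_1n,$$
*and $s^\top G^{-1}s\ge c_1\|s\|^2/n$ for every $s$ with at most $c_1n$ nonzero entries.*

*Proof.* We first show that, for deterministic $B\succeq0$ with $\|B\|\le\omega$ and $\|B\|_F\le\omega\sqrt n$,
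$$\|UBU^\top-(\operatorname{tr}B)I\|\le C\omega n\quad\text{w.o.p.}\tag{10}$$
By (1), each diagonal entry of this difference exceeds $L\omega n$ in absolute value with probability at most $2e^{-\sqrt n}$.

Multiplying the rows of $U$ by independent random signs preserves the norm of the off-diagonal part. So we may assume $\mathbb Ee^{\langle v,u_i\rangle}\le e^{K^2\|v\|^2/2}$, where $K=K(L)$. For a unit vector $x$, put $Y=\sum_{i\ne j}x_ix_ju_i^\top Bu_j$. This is the average, over all $A\subseteq J$, of
$$4\Big\langle\sum_{i\in A}x_iu_i,\ B\sum_{j\notin A}x_ju_j\Big\rangle.$$
Apply Jensen's inequality, and then the moment generating function bound to each of the two independent sums. For independent standard Gaussian vectors $g,g'$, we get
$$\mathbb Ee^{\pm Y/(8K^2\omega)}\le\mathbb Ee^{\langle g,Bg'\rangle/(2\omega)}=\det\big(I-B^2/(4\omega^2)\big)^{-1/2}\le e^{n/4}.$$
Thus $\mathbb P(|Y|>32K^2\omega n)\le2e^{-15n/4}$. A $1/4$-net of size at most $9^n$ proves (10).

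*The bound on $G$.* Obtain $S'$ from $S$ by replacing the eigenvalues above $\sqrt\gamma$ with zero. Then $\Sigma\succeq S'$ and $\operatorname{tr}S'\ge n-\operatorname{tr}S^2/\sqrt\gamma=(1-\sqrt\gamma)n$. By (10) with $\omega=\sqrt\gamma$, we have $G\succeq(1-C\sqrt\gamma)nI\succeq\frac n2I$.

*Splitting the spectrum.* Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $1$, and put $\Sigma_0=\Sigma(I-P)$. Then $\operatorname{rank}P\le4\gamma n$, $\|\Sigma_0\|\le1$ and $\Sigma_0\preceq2S$. By (10), $\|U\Sigma_0^{1/2}\|\le C\sqrt n$.

We use [14, Theorem 5.39]: the extreme singular values of an $m\times k$ matrix with independent, isotropic, subgaussian rows lie within $C\sqrt k+t$ of $\sqrt m$, with probability at least $1-2e^{-ct^2}$. For small $\gamma$ and $c_1$, this and a union bound give, w.o.p.,
$$\|UPv\|^2\ge\tfrac n2\|Pv\|^2\ \text{ for all }v,\qquad\|U_AP\|\le\tfrac12\sqrt n\ \text{ for all }|A|\le c_1n.\tag{11}$$
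Here $U_A$ consists of the rows indexed by $A$.

*The bounds on $M$ and $H$.* If $v=\Sigma^{1/2}w$, then $\|(I-P)v\|\le\|w\|$ and $\|UPv\|\le\|Uv\|+C\sqrt n\|w\|$. Therefore
$$\|\Sigma^{1/2}w\|\le C\big(\|w\|+n^{-1/2}\|U\Sigma^{1/2}w\|\big).\tag{12}$$
We have $M=\Sigma^{1/2}Q\Sigma^{1/2}$, where $Q$ projects onto $\ker(U\Sigma^{1/2})$. So (12) gives $\|M\|\le C$, and then $\operatorname{tr}M\le4\gamma n\|M\|+\operatorname{tr}\Sigma_0\le Cn$.

Next take $w=\Sigma^{1/2}U^\top G^{-1}s$. It satisfies $\|w\|^2\le2\|s\|^2/n$ and $U\Sigma^{1/2}w=s$, so (12) gives $\|Hs\|\le Cn^{-1/2}\|s\|$.

*Sparse vectors.* Let $s$ have at most $c_1n$ nonzero entries, and let $s'$ be its projection onto $\ker(PU^\top)$. By (11), $\|s-s'\|^2\le\frac2n\|PU^\top s\|^2\le\|s\|^2/2$. Hence $\langle s,s'\rangle\ge\|s\|^2/2$. Also
$$s'^\top Gs'=\|\Sigma_0^{1/2}U^\top s'\|^2\le Cn\|s\|^2.$$
The last claim follows from $\langle s,s'\rangle^2\le(s^\top G^{-1}s)(s'^\top Gs')$, after decreasing $c_1$. ∎

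### A.2 Deterministic equivalents

Let $|J|\ge n-1$ and put $\xi_j=M_j(\rho_ju_j-\bar b)/n$. By (5), $\xi_j$ has mean zero given all the examples other than $j$.

**Lemma 2.** *If $C_0$ is large enough, then:*

1. *$q_j=n+O_\prec(\sqrt n)$ and $n\|h_j\|^2=\gamma/(1-\gamma)+O_\prec(n^{-1/2})$;*
2. *$\delta-\sum_j\xi_j\prec Rn^{-1/2}$ and $\xi_j-\rho_jh_j\prec R/n$;*
3. *$\frac1n\sum_j\rho_je_j=r^2+O_\prec(R^2n^{-1/2})$.*

*Proof. Part 1.* Multiply $HU\Sigma=\Sigma-M$ on the right by $(\Sigma+I)^{-1}=I-S$. This gives $M-S=MS-HUS$. So, for every matrix $B$,
$$\operatorname{tr}B(M-S)=\operatorname{tr}BMS-\sum_ju_j^\top SBh_j.\tag{13}$$
For each $A\in\{M_j,SM_j,S^2M_j,M_j^2,SM_j^2\}$, rule (R1) gives $u_j^\top Au_j=\operatorname{tr}A+O_\prec(\sqrt n)$. Each of these traces is $O(n)$. It changes by $O(1)$ when $M_j$ is replaced by $M$, because $M_j-M$ has rank one and bounded norm. In particular $q_j=\operatorname{tr}M+O_\prec(\sqrt n)$, so $\operatorname{tr}M\ge n/3$ w.o.p.

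Taking $B=I$ in (13) yields
$$(\operatorname{tr}M-n)\Big(1-\frac{\operatorname{tr}SM}{\operatorname{tr}M}\Big)\prec\sqrt n.$$
Since $\operatorname{tr}SM\le\|S\|_F\|M\|_F\le C_1\sqrt\gamma\,n$, the second factor is at least $1/2$ when $C_0\ge36C_1^2$. Thus $\operatorname{tr}M$ and $q_j$ both equal $n+O_\prec(\sqrt n)$.

Taking $B=S$ now yields $\operatorname{tr}SM=\gamma n+O_\prec(\sqrt n)$.

Finally take $B=M$. By (7), $\|h_j\|^2=n^{-2}\operatorname{tr}M^2+O_\prec(n^{-3/2})$, and
$$u_j^\top SMh_j=\frac{u_j^\top SM_j^2u_j}{q_j}-(u_j^\top SM_ju_j)\|h_j\|^2=\frac{\operatorname{tr}SM^2-\gamma\operatorname{tr}M^2}{n}+O_\prec(n^{-1/2}).$$
So (13) becomes $(1-\gamma)\operatorname{tr}M^2=\gamma n+O_\prec(\sqrt n)$. This proves part 1.

*Part 2.* We have $\xi_j=(q_j/n)\rho_jh_j-M_j\bar b/n$, which gives the second bound. Summing over $j$ and using (7),
$$\delta-\sum_j\xi_j=H\big((1-q_j/n)\rho_j\big)_{j\in J}+H\operatorname{diag}(q_j/n)H^\top\bar b-\Big(1-\frac{|J|}n\Big)M\bar b.$$
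The first term is $O_\prec(Rn^{-1/2})$, and the other two are $O_\prec(R/n)$.

*Part 3.* Let $Z=\rho^\top G^{-1}\mathbf 1$ on $\Omega_J$ and $Z=0$ elsewhere. Define $Z_j$ likewise for $J\setminus\{j\}$. Since $G^{-1}\mathbf 1=G^{-1}\rho+H^\top\bar b$, the variables $Z/R^2$ and $Z_j/R^2$ have bounded moments. By (7) and part 1,
$$Z=\frac1n\sum_j\rho_je_j+O_\prec(R^2n^{-1/2}).\tag{14}$$
By (6), $Z-Z_j=e_j(\rho_j-\langle u_j,H_j\rho\rangle)/q_j\prec R^2/n$. The variable $Z_j$ does not depend on $u_j$. So Burkholder's inequality for the Doob martingale of $Z$ gives
$$\|Z-\mathbb EZ\|_{L^p}^2\le C_p\sum_j\|Z-Z_j\|_{L^p}^2\qquad(p\ge2).$$
With (R2), this shows $Z-\mathbb EZ\prec R^2n^{-1/2}$.

It remains to find $\mathbb EZ$. By (5), $\mathbb E\rho_je_j=r^2-\langle\mathbb E\delta_j,\bar b\rangle$. By (8), part 2 and $\mathbb E\xi_l=0$, we have $\|\mathbb E\delta_j\|=O(Rn^{\varepsilon-1/2})$. Taking expectations in (14) gives $\mathbb EZ=r^2+O(R^2n^{\varepsilon-1/2})$. ∎

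### A.3 Gaussian approximation with relative error

Fix a test function $\varphi$. Put $p_i=\mathbb E\varphi(\rho_i+\sigma g_i)$ and $P_i=\mathbb E[\varphi(e_i)\mid(u_l)_{l\ne i}]$.

**Lemma 3.** *For all $\varepsilon,D>0$, we have $\mathbb E|P_i-p_i|\le Cn^{\varepsilon-1/10}p_i+Cn^{-D}$, uniformly in $\varphi$.*

*Proof.* We may assume $\varepsilon<1/5$. Work with $J=[n]\setminus\{i\}$. Let $v_1,v_2$ be fresh independent copies of $u_i$, and let $V$ have rows $v_1^\top,v_2^\top$. Let $g$ be an independent standard Gaussian vector in $\mathbb R^2$. For $m\in\{1,2\}$, define the random function
$$F(x)=\prod_{l=1}^m\varphi(1-\langle Sb,v_l\rangle-x_l),\qquad x\in\mathbb R^2.$$
Then $\mathbb EP_i^m=\mathbb EF(V\delta)$ and $p_i^m=\mathbb EF(\sigma g)$. Each partial derivative of $F$ of order $l\le3$ is at most $\eta^{-l}F$ in absolute value. In particular, $F(x')\le F(x)e^{2\|x-x'\|/\eta}$.

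For $\tau\in[0,\pi/2]$, put $X=V\delta\sin\tau+\sigma g\cos\tau$ and $\Psi(\tau)=\mathbb EF(X)$. Define $X_j$ in the same way with $\delta_j$ in place of $\delta$. Neither $X_j$ nor $F$ depends on $u_j$, so $\mathbb E\langle V\xi_j,\nabla F(X_j)\rangle=0$. Gaussian integration by parts therefore gives $\Psi'(\tau)=\cos\tau\cdot\mathbb E\Xi$, where
$$\Xi=\langle V\delta,\nabla F(X)\rangle-\sum_j\langle V\xi_j,\nabla F(X_j)\rangle-\sigma^2\sin\tau\operatorname{tr}\nabla^2F(X).$$

The matrix $V$ is independent of the subsample. By (R1) and Lemma 2, each of
$$V\Big(\delta-\sum_j\xi_j\Big),\qquad V\xi_j,\qquad X-X_j=e_jVh_j\sin\tau$$
is $O_\prec(Rn^{-1/2})$. So w.o.p. $F\le2F(X)$ on every segment $[X_j,X]$. Expanding $\nabla F(X_j)$ around $X$ gives
$$\Xi=\sin\tau\,\operatorname{tr}\big[\nabla^2F(X)(W-\sigma^2I_2)\big]+O_\prec\Big(n^{-1/2}\Big(\frac R\eta+\frac{R^3}{\eta^3}\Big)F(X)\Big),\tag{15}$$
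where $W=\sum_je_j(V\xi_j)(Vh_j)^\top$.

By part 2 of Lemma 2,
$$W=VAV^\top+O_\prec(R^2n^{-1/2}),\qquad A=H\operatorname{diag}(\rho_je_j)H^\top.$$
Lemma 1 gives $\|A\|_F\prec R^2n^{-1/2}$. Parts 1 and 3 of Lemma 2 give
$$\operatorname{tr}A=\sum_j\rho_je_j\|h_j\|^2=\sigma^2+O_\prec(R^2n^{-1/2}).$$
By (R1), $v_l^\top Av_l-\operatorname{tr}A\prec\|A\|_F$ and $v_1^\top Av_2\prec\|Av_2\|\prec\|A\|_F$. Hence $W-\sigma^2I_2\prec R^2n^{-1/2}$.

Since $R/\eta=n^{1/10}$, equation (15) yields $\Xi\prec n^{-1/5}F(X)$. By (R2),
$$|\Psi'|\le n^{\varepsilon-1/5}\Psi+Cn^{-2D}.$$
Grönwall's inequality gives $|\mathbb EP_i^m-p_i^m|\le Cn^{\varepsilon-1/5}p_i^m+Cn^{-2D}$ for $m=1,2$. Consequently $\mathbb E(P_i-p_i)^2\le Cn^{\varepsilon-1/5}p_i^2+Cn^{-2D}$, and taking square roots proves the lemma. ∎

### A.4 Near independence of the small residuals

For $x\in[0,1]^n$, let $f_k(x)$ be the probability that independent Bernoulli variables with means $x_1,\dots,x_n$ have sum at most $k$.

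**Lemma 4.** *For every test function and every $k\le n^{1/11}$,*
$$|\mathbb Ef_k(\varphi(e_1),\dots,\varphi(e_n))-f_k(p_1,\dots,p_n)|\le C(k+1)n^{-1/11}.$$

*Proof.* Let $A_i$ be a sum of independent Bernoulli variables with means $p_l$, $l<i$. Let $A_i'$ be an independent such sum with means $x_l$, $l>i$. Put
$$\pi_i(x)=\mathbb P(A_i+A_i'=k),\qquad\omega_i=\mathbb P(A_i\le k).$$
Then $\pi_i\le\omega_i$. The sum $\sum_ip_i\omega_i$ is the expected number of successes that are preceded by at most $k$ successes, so
$$\sum_ip_i\omega_i\le k+1.\tag{16}$$

For $l>i$, the quantity $x_l|\partial_l\pi_i|$ is at most the probability that trial $l$ succeeds and $A_i+A_i'\in\{k,k+1\}$. That event implies $A_i\le k$, and it can hold for at most $k+1$ values of $l$ at once. Thus $\sum_lx_l|\partial_l\pi_i|\le(k+1)\omega_i$, which gives
$$|\pi_i(x)-\pi_i(x')|\le(k+1)\omega_i\max_l|\log(x_l/x_l')|.\tag{17}$$

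Replace the arguments of $f_k$ one at a time. Since $f_k$ is affine in each argument,
$$f_k(\varphi(e))-f_k(p)=-\sum_i(\varphi(e_i)-p_i)Y_i,\qquad Y_i=\pi_i\big((\varphi(e_l))_{l>i}\big).$$
Define $Y_i'$ in the same way from the residuals $e_l^{[n]\setminus\{i\}}$. It does not depend on $u_i$. By (8) and (17), $Y_i-Y_i'\prec(k+1)\omega_in^{-2/5}$. Hence
$$|\mathbb E(\varphi(e_i)-p_i)Y_i|\le\omega_i\mathbb E|P_i-p_i|+(k+1)\omega_in^{\varepsilon-2/5}(\mathbb EP_i+p_i)+Cn^{-D}.$$
By Lemma 3, this is at most $Cn^{\varepsilon-1/10}\omega_ip_i+Cn^{-D}$. Sum over $i$ using (16), with $\varepsilon=1/110$ and $D=2$. ∎

### A.5 From OLS residuals to support vectors

Let $\mathcal I$ be the set of non-support vectors, so that $N=|\mathcal I|$.

**Lemma 5.** *The following implications hold w.o.p.*

1. *If $N\le n^{1/11}$, then $\{l:e_l\le-\Delta/3\}\subseteq\mathcal I$.*
2. *If $\#\{l:e_l\le\Delta/3\}\le2n^{1-3a}$, then $\{l:e_l\le-\Delta/3\}\subseteq\mathcal I\subseteq\{l:e_l\le\Delta/3\}$.*

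*Proof.* The shortest $w$ with margin vector $\mathbf 1+s$ has squared norm $(\mathbf 1+s)^\top G^{-1}(\mathbf 1+s)$. The slack vector of the SVM minimizes this over $s\ge0$. It is therefore characterized by
$$s\ge0,\qquad G^{-1}(\mathbf 1+s)\ge0,\qquad\big(G^{-1}(\mathbf 1+s)\big)_j=0\ \text{ whenever }s_j>0.\tag{18}$$

*Part 1.* Multiplying coordinate $l$ of (18) by $q_l$ gives
$$e_l+s_l+\sum_{j\ne l}q_l(G^{-1})_{lj}s_j\ge0,$$
with equality for $l\in\mathcal I$. By (8), the sum has absolute value at most $n^{-1/3}\|s\|_\infty$. The equalities imply $\|s\|_\infty\le2\max_j|e_j|\prec R$. So for $l\notin\mathcal I$ we get $e_l\ge-n^{-1/3}\|s\|_\infty>-\Delta/3$.

*Part 2.* Fix $l$, work with $J=[n]\setminus\{l\}$, and put $\alpha=G^{-1}\mathbf 1$. By (7), (8) and $n/2\le q_j\le2n$, at most $2n^{1-3a}$ coordinates of $\alpha$ are below $\Delta/(12n)$. Since $\alpha_j\prec R/n$, the negative part of $\alpha$ satisfies $\|\alpha_-\|\le Rn^{-1/2-4a/3}$.

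Let $s$ minimize $(\mathbf 1+s)^\top G^{-1}(\mathbf 1+s)$ among nonnegative vectors with at most $\lfloor c_1n\rfloor$ nonzero entries. On its support, $G^{-1}s=-\alpha$. By Lemma 1,
$$c_1\|s\|^2/n\le s^\top G^{-1}s=-s^\top\alpha\le\|s\|\,\|\alpha_-\|.$$
Thus $\|s\|\le CRn^{1/2-4a/3}$. Since $\|G^{-1}s\|\le2\|s\|/n$, the support of $s$ has size at most
$$2n^{1-3a}+(24\|s\|/\Delta)^2\le Cn^{1-2a/3}<\lfloor c_1n\rfloor.$$
Any one coordinate of $s$ can therefore be increased without violating the sparsity constraint. So $s$ satisfies (18) and is the SVM slack vector for the subsample $J$.

The SVM trained on $J$ has margin $1-e_l+\langle Hs,u_l\rangle$ on example $l$, and $\|Hs\|\le CRn^{-4a/3}$. Both $H$ and the SVM slack vector for $J$ are independent of $u_l$. Hence, w.o.p.,
$$|\langle Hs,u_l\rangle|\le n^{a/6}\|Hs\|<\Delta/3.$$
Finally, $l\in\mathcal I$ if and only if this leave-one-out margin exceeds $1$, because adding or removing a strictly satisfied constraint does not change the optimum. ∎

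## B Proofs for Sections 2 and 4

**Proof of (2).** Let $\lambda_j$ be the eigenvalues of $\Sigma$, and put $s_j=\lambda_j/(\lambda_j+\kappa)$. The first inequality is immediate.

The differences $\lambda_j/\operatorname{tr}\Sigma-s_j/n$ sum to zero. As $\lambda_j$ increases they change sign at most once, from negative to positive. Weighting them by the increasing quantities $\lambda_j/\operatorname{tr}\Sigma+s_j/n$ gives $1/d_2-1/d_*\ge0$.

Finally, $\kappa\le\operatorname{tr}\Sigma/n$ implies $s_j/n\ge(\lambda_j/\operatorname{tr}\Sigma)(1+n/d_\infty)^{-1}$. Squaring and summing gives the last inequality. ∎

Below we take $a=1/11$ unless stated otherwise.

**Proof of Corollary 1.** Put $m=(1+\mu^\top(\Gamma+\kappa I)^{-1}\mu)^{-1}$. The Sherman–Morrison formula gives $w_\kappa=m(\Gamma+\kappa I)^{-1}\mu$. Hence $\rho_i\sim\mathcal N(m,m^2\chi)$ and $r^2=m^2(1+\chi)$. It follows that
$$\rho_i+\sigma g_i\sim\mathcal N(m,m^2/T^2),\qquad R\le Cm(1+1/T).$$
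When $b=0$, the same holds with $m=1$ and $\chi=0$. In both cases
$$\tilde N(\pm\Delta)\sim\mathrm{Bin}(n,\Phi(-T\pm h)),\qquad h=\Delta T/m\le C(1+T)n^{-a}.$$

If $T>3\sqrt{\log n}$, the success probabilities and $\Phi(-T)$ are all at most $n^{-2}$. Otherwise, the bound $|(\log\Phi)'(x)|\le1+|x|$ gives
$$\log\Phi(-T\pm h)=\log\Phi(-T)+O(n^{-a}\log n).\tag{19}$$
The derivative of $\mathbb P(\mathrm{Bin}(n,p)\le k)$ with respect to $\log p$ is $-(k+1)\mathbb P(\mathrm{Bin}(n,p)=k+1)$. So in either case, part 1 of Theorem 3 yields
$$|\mathbb P(N\le k)-\mathbb P(\mathrm{Bin}(n,\Phi(-T))\le k)|\le C(k+1)n^{-1/12}.$$
This proves part 1. It also proves part 2, because there $n\Phi(-T)\to e^{-t}$ by Mills' ratio.

For part 3, take $a=\min(1/11,\epsilon/7)$. By (19), $\Lambda(\pm\Delta)\sim n\Phi(-T)\le n^{1-\epsilon/2}$, so part 2 of Theorem 3 applies.

To obtain (4), suppose that $\Sigma$ has $d-1$ eigenvalues equal to $1$. Let $s_1\in(0,1)$ be the remaining eigenvalue of $S$. Then
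$$\frac1{1+\kappa}=\frac{n-s_1}{d-1},\qquad\gamma=\frac nd+O(1/n).\tag{20}$$
For $\Gamma=I$ this gives $\chi=(1+O(1/n))\,n^2\|\mu\|^2/d^2$. The right side of (4) is the positive solution $d$ of $n/d+n^2\|\mu\|^2/d^2=1/(2\log n)$. ∎

**Proof of Corollary 2.** Here $b=\sqrt{2/\pi}\,v$. Splitting $y_iz_i$ along $v$ and $v^\perp$ shows that $1-\rho_i-\sigma g_i$ has the law of $\alpha|g|+\alpha'g'$. Here $g,g'$ are independent standard Gaussians, $\alpha\ge0$, and
$$\alpha^2+\alpha'^2=\zeta_1^2:=\tfrac2\pi\|Sv\|^2+\sigma^2.$$
Since $|g|=\max(g,-g)$,
$$n\Phi\big(-(1-t)/\zeta_1\big)\le\Lambda(t)\le2n\Phi\big(-(1-t)/\zeta_1\big).$$
We always have $\zeta_1^2\ge(1-2/\pi)\zeta^2$. Along any subsequence with $\zeta\to0$ we have $\zeta_1/\zeta\to1$, because $|r-1|\le\|Sb\|$. Both claims now follow from (3). ∎

**Proof of Corollary 3.** Fix $\theta>0$, small in terms of $\epsilon$.

In part 1, $\Delta=o(r)$ and $r/\sigma\le\sqrt{(2-\epsilon)\log n}$. Markov's inequality gives $\mathbb P(\rho_i\le(1+\theta)r)\ge1-(1+\theta)^{-2}$. Therefore
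$$\Lambda(-\Delta)\ge n\big(1-(1+\theta)^{-2}\big)\,\Phi\big(-(1+2\theta)\sqrt{(2-\epsilon)\log n}\big)\to\infty.$$

In part 2, $r\to1$, so $\sigma^{-2}\ge(2+\epsilon-o(1))\log n$. Therefore
$$\Lambda(\Delta)\le2ne^{-\theta^2/(3L\|Sb\|^2)}+n\Phi\big(-(1-\theta-\Delta)/\sigma\big)\to0.$$
Both parts follow from (3).

For $\Sigma=I$ we have $\|Sb\|\le n/d$ and $r\ge1-n/d\ge1/2$. So the second hypothesis of each part holds automatically for large $n$. ∎

**Proof of Corollary 4.** By (20), $\kappa\le d/(n-1)$. Hence $s_1=\lambda/(\lambda+\kappa)\to1$.

For Rademacher features, $\rho_i$ equals $1-s_1(1-2\nu)=2\nu+o(1)$ with probability $1-\nu$, and is larger otherwise. Also $r^2\to4\nu(1-\nu)$. So $\Lambda(\pm\Delta)$ is within a constant factor of $n\Phi(-T_\pm)$, where
$$T_\pm^2=(1+o(1))\frac{\nu}{1-\nu}\Big(\frac1\gamma-1\Big).$$
Part 1 follows from (20) and (3).

For Gaussian features, an unflipped example has $\rho_i=1-s_1(1-2\nu)\sqrt{2/\pi}\,|z_{i1}|$. This is below $-1$ with probability bounded away from zero. Hence $\Lambda(-\Delta)\ge cn$, and (3) gives part 2. ∎
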